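# LOWER BOUNDS FOR TESTS OF LOCAL OPTIMALITY IN QUADRATIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

We bound the share of local minima that tractable sufficient conditions can recognize in the degenerate problem

minimize $\frac12x^{\mathrm T}Qx$, subject to $x\ge0$.

Here $Q$ is a Gaussian symmetric matrix of order $n$, conditioned on the origin being a local minimum point. As $n\to\infty$, almost all of these minima are missed by Parrilo's sum of squares tests up to level $n^{1/16-\varepsilon}$. They are also missed by every sufficient condition consisting of at most $\exp(n^{1/6-\varepsilon})$ linear inequalities in $Q$ and auxiliary variables. For arbitrary polynomial time tests we obtain a similar bound under a hypothesis on cliques in random graphs.

## Introduction

McCormick's sufficient condition for a local minimum [13] requires the Hessian to be positive definite on a subspace. Majthay [12] showed that in quadratic programming nonnegativity on a polyhedral cone within this subspace is enough, and that the resulting condition is exact (see also Contesse [5]). What one may still ask of his theorem is a replacement for the cone condition that is easy to check and loses few local minima.

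The difficulty comes from binding constraints whose multipliers vanish. If these are the bounds $x\ge0$, Majthay's condition says that $Q$ is *copositive*, that is, $x^{\mathrm T}Qx\ge0$ for all $x\ge0$. The closest earlier results are of three kinds.

(1) In the worst case no easy replacement exists. Copositivity is co-NP-complete [14], it has no semidefinite description for $n\ge5$ [3], and small semidefinite relaxations of related combinatorial problems fail on specially constructed instances [11]. These results do not say how frequent the failures are.

(2) Klep, Štrekelj and Zalar [10] proved that suitable sections of the copositive and the positive semidefinite cone have volume radii of the same order. They present this as a first step towards quantifying the tightness of Parrilo's hierarchy [16]. Such a comparison does not detect factors $\exp(O(n^2))$ in the volume.

(3) Sum of squares lower bounds hold with high probability for the planted clique problem [2] and, at polynomial degree, for some of its relatives [17]. They do not apply directly here, because copositivity is itself an exponentially rare event.

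We measure a condition by the probability that a Gaussian matrix satisfies it. For a cone of matrices this is its solid angle. McCormick's condition has probability $\exp(-\Theta(n^2))$ [6]. We prove that level $r$ of Parrilo's hierarchy has probability at most $\exp(-cn^2/(r+2)^8)$, so no fixed level improves the order of McCormick's exponent. For any sufficient condition given by $T$ linear inequalities, with auxiliary variables allowed, the bound is $\exp(-cn^2/\log^3T)$. Majthay's condition holds far more often, and so these tests miss almost every local minimum.

The powers $8$ and $3$ cannot be replaced by powers below $1$, but we do not determine the best ones. We also have no unconditional bound for arbitrary semidefinite programs with large blocks.

Several ideas are borrowed. Lemma 2 uses product weights like those of Feige and Krauthgamer [8]. Functionals of this kind need not be nonnegative on squares [2], and our contribution is to bound their defect by Markov's inequality for polynomials. Hypercontractivity was applied to approximations of the semidefinite cone by Fawzi [7] and by Song and Parrilo [19]. Placing a graph at random inside a larger random instance is a device used by Hirahara and Shimizu [9].

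## Tests of local optimality

For symmetric $n$ by $n$ matrices put $\langle A,B\rangle=\operatorname{tr}AB$ and $\|A\|=\langle A,A\rangle^{1/2}$, and let $\|A\|_{\rm op}$ be the spectral norm. Let $e$ be the vector of ones, $e_i$ the unit vectors, and $J=ee^{\mathrm T}$. For a random variable $X$ write $\|X\|_q=(\mathrm E|X|^q)^{1/q}$. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Throughout, $Q$ is the standard Gaussian symmetric matrix. Its entries $Q_{ij}$, $i\le j$, are independent centered normal variables, of variance $1$ on the diagonal and $\frac12$ off it.

Let $\mathcal C$ be the cone of copositive matrices. A *test* is a measurable set $K\subset\mathcal C$, and its *exponent* is
$$s(K)=-\log \mathrm P(Q\in K).$$
Copositive matrices have nonnegative diagonals, so $s(K)\ge n\log2$.

For $r\ge0$ consider the form
$$F(x)=(e^{\mathrm T}x)^r\,x^{\mathrm T}Mx. \tag{1}$$
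*Pólya's test* $\mathcal P_r$ consists of the matrices $M$ for which $F$ has nonnegative coefficients. *Parrilo's test* $\mathcal K_r\supset\mathcal P_r$ consists of those for which $F(z_1^2,\dots,z_n^2)$ is a sum of squares.

A test has a *$(T,D)$-description* if it has the form
$$K=\{M\mid \text{there is a } z \text{ with } (M,z)\in\mathcal A,\ \ \ell_t(M,z)\in C_t \text{ for } t=1,\dots,T\}. \tag{2}$$
Here $z$ has any finite dimension, $\mathcal A$ is an affine subspace, the $\ell_t$ are affine maps into $\mathbb R^D$, and the $C_t$ are arbitrary convex sets. Linear inequalities have $D=1$, second order cone constraints split into constraints with $D=3$, and semidefinite blocks of order $b$ have $D\le b^2$. The test $\mathcal P_r$ has an $(n^{r+2},1)$-description.

Finally, $\lfloor Q\rfloor$ denotes $Q$ with each entry rounded down to a number of binary places that is a fixed polynomial in $n$.

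**Theorem.** *Let $n\ge4$.*

(a) *For every $r\ge0$,*
$$s(\mathcal K_r)\ge \frac{c\,n^2}{(r+2)^8}.$$

(b) *If a test $K$ has a $(T,D)$-description with $T\ge2$ and $D\ge1$, then*
$$s(K)\ge\frac{c\,n^2}{D\log^3T}.$$

(c) *If $r+2\le\sqrt n$, then*
$$s(\mathcal K_r)\le s(\mathcal P_r)\le \frac{Cn^2\log n}{r+2}.$$

(d) *Let $\eta\in(0,1)$ be rational, and let $\mathcal L$ be a set of rational copositive matrices that belongs to NP. Suppose that*
$$\mathrm P(\lfloor Q\rfloor\in\mathcal L)\ge\exp(-n^{2-\eta})$$
*along an infinite sequence of orders $n$. Then there is a class of graphs in NP with two properties. Its members on $m$ vertices have no clique larger than $m^{1/2-\eta/4}$. Along the sequence, it contains a fraction $1-o(1)$ of all labelled graphs on $m=\lfloor n^{1-\eta/8}\rfloor$ vertices.*

The conclusion of (d) would contradict the nondeterministic form of the planted clique hypothesis, which says that such classes do not exist. This hypothesis is unproved. Parts (a)–(c) do not depend on it.

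**Proof.** We begin with three lemmas.

**Lemma 1.** *Let $K$ be a test with $s=s(K)<\infty$. There is a measurable map $\Phi$, with countably many values, all in $K$, such that*
$$\delta:=\big(\mathrm E\|\Phi(Q)-Q\|^2\big)^{1/2}\le3\sqrt s. \tag{3}$$

*Proof.* Talagrand's inequality [20] states that a standard Gaussian vector can be coupled with any distribution of relative entropy $s$ so that the mean square distance is at most $2s$. Applied to the law of $Q$ conditioned on $K$, it gives $\mathrm E\operatorname{dist}(Q,K)^2\le2s$. Fix a sequence dense in $K$, and let $\Phi(Q)$ be its first member within distance $\operatorname{dist}(Q,K)+1$ of $Q$. Then $\delta\le\sqrt{2s}+1\le3\sqrt s$. ∎

The next lemma is the main step towards (a). It is a deterministic statement.

**Lemma 2.** *Put $R=r+2$ and $\rho=(35R^2)^{-2}$. For every $M\in\mathcal K_r$ and every symmetric matrix $\sigma$ with entries in $[-1,1]$,*
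$$\rho\,\langle M,\sigma\rangle\le\langle M,J\rangle+\|\sigma\|_{\rm op}\big(\operatorname{tr}M+2\|M\|\big). \tag{4}$$

*Proof.* Average a sum of squares representation of $F(z_1^2,\dots,z_n^2)$ over all sign changes of the $z_i$. This writes the form (1) as a finite sum of *terms*
$$x_{\beta_1}\cdots x_{\beta_k}\,f(x)^2, \tag{5}$$
where $f$ is a form of degree $d$ and $k+2d=R$. The data $k,d,\beta,f$ vary from term to term.

Write $f[\cdot,\dots,\cdot]$ for the symmetric multilinear form belonging to $f$. An index $i$ in the brackets stands for $e_i$. Put $u=e/n$ and, for $1\le j\le d$,
$$f_j(i_1,\dots,i_j)=f[i_1,\dots,i_j,u,\dots,u].$$
All expectations in this proof, and the norms $\|\cdot\|_2$, refer to independent uniform indices in $\{1,\dots,n\}$.

*First we bound the functions $f_j$.* Let
$$B=\max\{\langle M,J\rangle/n^2,\ \operatorname{tr}M/n\},\qquad h=\lceil R/2\rceil,$$
and fix $1\le j\le h$. For $\lambda=(\lambda_0,\dots,\lambda_j)$ in the standard simplex put
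$$x=\lambda_0u+\lambda_1e_{i_1}+\dots+\lambda_je_{i_j}.$$
Let $V(\lambda)$ be the vector with the components
$$n^{-k/2}\lambda_0^{\,h-d}f(x),$$
one for each term (5) and each $(i_1,\dots,i_j)$. We define its squared norm by summing over the terms and averaging over the indices. Thus $V$ is a form of degree $h$ in $\lambda$ with values in a Euclidean space.

Every coordinate of $x$ is at least $\lambda_0/n$. Moreover $2(h-d)\ge k$ and $e^{\mathrm T}x=1$. Hence
$$\|V(\lambda)\|^2\le \mathrm E\,F(x)=\langle M,\mathrm E\,xx^{\mathrm T}\rangle\le B,$$
where the last step holds because $\mathrm E\,xx^{\mathrm T}$ is a convex combination of $J/n^2$ and $I/n$.

Markov's inequality states that a polynomial of degree $p$ bounded by $1$ on $[0,1]$ has derivative bounded by $2p^2$ there. It extends to vector values by taking inner products with unit vectors. Let $U$ be a form of degree $p\le R$ bounded by $1$ on the simplex. By Euler's identity, its derivative at $\lambda$ along the segment towards the $a$-th vertex is $\partial_aU(\lambda)-pU(\lambda)$. So $\partial_aU$ is bounded on the simplex by $2p^2+p\le3R^2$.

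Apply this $j$ times to $V$ and evaluate $\partial_1\cdots\partial_jV$ at $(1,0,\dots,0)$. With $(d)_j=d(d-1)\cdots(d-j+1)$ we obtain
$$\sum_{\text{terms with }d\ge j}n^{-k}(d)_j^2\,\|f_j\|_2^2\le(3R^2)^{2j}B.$$
For each term define $N\ge0$ by
$$N^2=\sum_{j=1}^d(6R^2)^{-2j}\,n^{-k}(d)_j^2\,\|f_j\|_2^2 .$$
Since $(d)_j\ge(d!)^{j/d}\ge(d/\mathrm e)^j$ and $6\mathrm e<17$, it follows that
$$\sum_{\text{terms}}N^2\le \frac B3,\qquad n^{-k/2}\|f_j\|_2\le\Big(\frac{17R^2}{d}\Big)^{j}N. \tag{6}$$

*Next we introduce a linear functional* on the forms $G$ of degree $R$:
$$L(G)=\mathrm E\,W(i_1,\dots,i_R)\,G[i_1,\dots,i_R],\qquad W=\prod_{a<b}(1-\rho\,\sigma_{i_ai_b}).$$
Expanding the product gives $W=\sum_\Gamma(-\rho)^{|\Gamma|}\sigma^\Gamma$. Here $\Gamma$ runs through the edge sets of the simple graphs on the positions $1,\dots,R$, and $\sigma^\Gamma=\prod_{\{a,b\}\in\Gamma}\sigma_{i_ai_b}$.

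Put $\theta=\|\sigma\|_{\rm op}/n$. If $\{a,b\}\in\Gamma$, the function $g$ does not depend on $i_b$, and $g'$ does not depend on $i_a$, then
$$|\mathrm E\,\sigma^\Gamma gg'|\le\theta\,\|g\|_2\|g'\|_2. \tag{7}$$
To see this, fix all indices except $i_a$ and $i_b$. Each factor of $\sigma^\Gamma$ other than $\sigma_{i_ai_b}$ is bounded by $1$ and depends on at most one of these two indices, so it can be absorbed into $g$ or $g'$. Now use the definition of $\|\sigma\|_{\rm op}$, and then the Cauchy–Schwarz inequality in the other indices.

*We estimate $L(F)$ from below.* As $W$ is symmetric, the value of $L$ on the term (5) is
$$n^{-k}\,\mathrm E\,W(\beta,\alpha,\alpha')\,f[\alpha]\,f[\alpha'],$$
where $\alpha$ and $\alpha'$ are independent $d$-tuples of indices.

Call $\Gamma$ *crossing* if it joins a position of $\alpha$ to a position of $\alpha'$. The graphs that are not crossing contribute $W_0W_1(\alpha)W_1(\alpha')$ to $W$. Here $W_0>0$ is the product of the factors within $\beta$, and $W_1(\alpha)$ is the product of those within $\alpha$ or between $\alpha$ and $\beta$. Their contribution to $L$ is therefore
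$$n^{-k}W_0\big(\mathrm E\,W_1(\alpha)f[\alpha]\big)^2\ge0 .$$

Crossing graphs exist only if $d\ge1$. Give each position $a$ a weight $w_a\ge1$, equal to $1$ on $\beta$ and to $17R^2/d$ elsewhere. Then $\sum_aw_a\le35R^2$.

Let a crossing graph touch $j$ positions of $\alpha$ and $j'$ positions of $\alpha'$. Averaging over the untouched positions replaces $f[\alpha]f[\alpha']$ by $f_jf_{j'}$. Inequality (7) remains valid with $\beta$ fixed. Together with (6), it bounds the contribution of this graph in absolute value by
$$\rho^{|\Gamma|}\,\theta N^2\Big(\frac{17R^2}{d}\Big)^{j+j'}\le\theta N^2\prod_{\{a,b\}\in\Gamma}\rho\,w_aw_b .$$
The sum of these bounds over all graphs is
$$\theta N^2\prod_{a<b}(1+\rho w_aw_b)\le\theta N^2\exp\big(\tfrac12\rho(35R^2)^2\big)\le2\theta N^2 .$$
Summing over the terms and using (6), we get
$$L(F)\ge-\theta B. \tag{8}$$

*Finally we estimate $L(F)$ from above.* By (1) and the symmetry of $W$ we have $L(F)=\mathrm E\,WM_{i_1i_2}$. The empty graph and the single edge $\{1,2\}$ together contribute $(\langle M,J\rangle-\rho\langle M,\sigma\rangle)/n^2$. Every other graph has an edge different from $\{1,2\}$, so by (7) it contributes at most $\rho^{|\Gamma|}\theta\|M\|/n$. Since $\sum_{\Gamma\ne\emptyset}\rho^{|\Gamma|}\le\exp(\rho R^2/2)-1\le1$,
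$$L(F)\le\frac{\langle M,J\rangle-\rho\langle M,\sigma\rangle}{n^2}+\frac{\theta\|M\|}{n}.$$
Combining this with (8) and $B\le(\|M\|+\operatorname{tr}M)/n$ gives (4). ∎

The third lemma estimates the radius of optimality introduced in [12, Lemma 2], for a random Hessian and multipliers all equal to one.

**Lemma 3.** *Put $\kappa=2\sqrt{\log n}+4$. With probability at least $\frac34$, all $Q_{ii}$ are at most $\kappa$ and*
$$x^{\mathrm T}Qx\ge-\kappa\,(e^{\mathrm T}x)\,\|x\|\quad\text{for all } x\ge0. \tag{9}$$

*Proof.* Let $\tau=\sqrt{\log n}$, and let $g$ have independent centered normal coordinates of variance $\frac12$. On the nonnegative unit vectors consider
$$X_x=-x^{\mathrm T}Qx-2\tau e^{\mathrm T}x,\qquad Y_x=2g^{\mathrm T}x-2\tau e^{\mathrm T}x .$$
These Gaussian processes have equal means, and
$$\operatorname{Var}(X_x-X_y)=2-2(x^{\mathrm T}y)^2\le2\|x-y\|^2=\operatorname{Var}(Y_x-Y_y).$$
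Under these conditions the Sudakov–Fernique inequality [1, Theorem 2.2.3] gives $\mathrm E\sup X\le\mathrm E\sup Y$.

Now $\sup Y\le2\|(g-\tau e)_+\|$, and $\mathrm E(g_1-\tau)_+^2\le\frac14\exp(-\tau^2)=1/(4n)$. Hence $\mathrm E\sup X\le1$.

A $1$-Lipschitz function of a standard Gaussian vector exceeds its mean by $t$ with probability at most $\exp(-t^2/2)$. Thus $\sup X\le4$ except with probability $\exp(-9/2)$. This implies (9), because $\|x\|\le e^{\mathrm T}x$. Lastly, $\mathrm P(\max_iQ_{ii}>\kappa)\le n\exp(-\kappa^2/2)\le\exp(-8)$. ∎

We turn to the four assertions of the theorem. In (a) and (b) we may assume that the exponent $s$ is finite, and we take $\Phi$ and $\delta$ from Lemma 1.

**Proof of (a).** Let $\sigma_{ij}$ be the sign of $Q_{ij}$ for $i\ne j$, and let $\sigma_{ii}=0$. A symmetric matrix of independent signs satisfies $\mathrm E\|\sigma\|_{\rm op}^2\le Cn$ [21, Section 4.4]. Also $\mathrm E|Q_{12}|=1/\sqrt\pi$. For $M=\Phi(Q)$, the Cauchy–Schwarz inequality gives
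$$\mathrm E\langle M,\sigma\rangle\ge\frac{n(n-1)}{\sqrt\pi}-n\delta,\qquad \mathrm E\langle M,J\rangle\le n\delta,$$
$$\mathrm E\,\|\sigma\|_{\rm op}(\operatorname{tr}M+2\|M\|)\le C\sqrt n\,\big(\sqrt n(1+\delta)+2(n+\delta)\big).$$
Taking expectations in (4), we find $\rho n\le C(\delta+\sqrt n)$. By (3) and $s\ge n\log2$, the right side is at most $C\sqrt s$. This proves (a).

**Proof of (b).** Let $\mathcal F$ be the convex set of feasible pairs $(M,z)$ in (2). Replacing each $C_t$ by $\ell_t(\mathcal F)$ does not change $\mathcal F$. After this replacement, $\ell=(\ell_1,\dots,\ell_T)$ maps the relative interior of $\mathcal F$ into the relative interior of $\prod_tC_t$ [18, Theorem 6.6].

Under this condition convex duality [18, Theorem 16.3] shows that every affine function nonnegative on $\mathcal F$ agrees there with $\varphi\circ\ell$ for some affine $\varphi$ nonnegative on $\prod_tC_t$. By distributing the constant term we can write $\varphi=\sum_t\varphi_t$, with each $\varphi_t$ affine on $\mathbb R^D$ and nonnegative on $C_t$.

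Let $y$ be uniform on $\{-1,1\}^n$ and independent of $Q$, and put $x=e+y\ge0$. For each $y$, apply the preceding statement to the function $x^{\mathrm T}Mx$. Choose a feasible $z$ for each of the countably many values of $\Phi$. We obtain
$$Z(Q,y):=x^{\mathrm T}\Phi(Q)x=\sum_{t=1}^TZ_t(Q,y),\qquad Z_t\ge0. \tag{10}$$
For each $t$, all the functions $Z_t(Q,\cdot)$ lie in one space of dimension at most $D+1$. This space is spanned by the coefficients of $\varphi_t$, regarded as functions of $y$.

The variables $\chi_{ij,kl}=\sqrt2\,Q_{ij}y_ky_l$, for $i<j$ and $k<l$, are orthonormal. Let $A^t$ be the square matrix with entries $A^t_{ij,kl}=\mathrm E\,Z_t\chi_{ij,kl}$. Its rank is at most $D+1$, so
$$\operatorname{tr}A^t\le\sqrt{D+1}\,\|A^t\|,$$
where $\|A^t\|$ is the Frobenius norm.

The hypercontractive inequality [15, Chapters 9–11] states that a multilinear polynomial $g$ of degree at most $d$, in independent uniform signs and centered normal variables, satisfies
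$$\|g\|_q\le q^{d/2}\|g\|_2\qquad(q\ge2). \tag{11}$$
Take $q=2+\log T$, $q'=q/(q-1)$ and $g=\sum A^t_{ij,kl}\chi_{ij,kl}$. By Hölder's inequality,
$$\|A^t\|^2=\mathrm E\,Z_tg\le\|Z_t\|_{q'}\,q^{3/2}\|A^t\|.$$
Since the $Z_t$ are nonnegative,
$$\sum_t\|Z_t\|_{q'}\le T^{1/q}\Big(\sum_t\mathrm E Z_t^{q'}\Big)^{1/q'}\le T^{1/q}\|Z\|_{q'}\le3\|Z\|_2 .$$
For fixed $x$ the variable $x^{\mathrm T}Qx$ has standard deviation $\|x\|^2\le4n$. Hence $\|Z\|_2\le4n(1+\delta)$, and
$$\sum_t\operatorname{tr}A^t\le12\sqrt{D+1}\;q^{3/2}\,n(1+\delta). \tag{12}$$

On the other hand, the coefficient of $y_iy_j$ in (10) is $2\Phi(Q)_{ij}$. Therefore
$$\sum_t\operatorname{tr}A^t=\sqrt2\sum_{i\ne j}\mathrm E\,Q_{ij}\Phi(Q)_{ij}\ge\frac{n(n-1)}{\sqrt2}-n\delta. \tag{13}$$
Relations (3), (12) and (13) give $n\le C(Ds\log^3T)^{1/2}$, which is (b).

**Proof of (c).** Put $R=r+2$. If $\nu$ is a nonnegative integer vector with $e^{\mathrm T}\nu=R$, the coefficient of $x^\nu$ in (1) is a positive multiple of
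$$\nu^{\mathrm T}M\nu-\sum_i\nu_iM_{ii} \tag{14}$$
(see [4]). Let
$$S=\kappa\sqrt R\,I+\frac{4\kappa}{\sqrt R}\,J,$$
and let $Q$ be as in Lemma 3. For $M=Q+S$ the quantity (14) is at least
$$\kappa\sqrt R\,\|\nu\|\big(\|\nu\|-\sqrt R\big)-\kappa R-\kappa R^{3/2}+4\kappa\sqrt R\,(R-1).$$
This is nonnegative, since $\|\nu\|^2\ge R\ge2$. Hence the set $A=\mathcal P_r-S$ has probability at least $\frac34$.

Translating the Gaussian density gives, for every measurable $A$ and symmetric $S$,
$$\mathrm P(Q\in A+S)=\mathrm E\big[1_A(Q)\exp\big(-\langle Q,S\rangle-\tfrac12\|S\|^2\big)\big]. \tag{15}$$
The event $\langle Q,S\rangle\le0$ has probability $\frac12$, so $\mathrm P(Q\in\mathcal P_r)\ge\frac14\exp(-\frac12\|S\|^2)$. For $R\le\sqrt n$ we have $\|S\|\le5\kappa n/\sqrt R$, and (c) follows.

**Proof of (d).** Let $n$ be a large member of the sequence, and put
$$\zeta=\eta/8,\qquad m=\lfloor n^{1-\zeta}\rfloor,\qquad t=\big\lfloor\tfrac12(m^{1/2-\eta/4}-1)\big\rfloor.$$
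Constants in the symbol $O$ may depend on $\eta$.

A *certificate* for a graph $G$ on $\{1,\dots,m\}$ consists of members of $\mathcal L$ with their NP witnesses, and a nonnegative rational combination $X$ of their principal submatrices of order $m$ (with indices in any order), such that
$$X_{ii}\le t\quad\text{for all } i,\qquad X_{ij}\le-\tfrac12\quad\text{for all edges } \{i,j\}. \tag{16}$$
The matrix $X$ is copositive. The indicator vector of a clique of size $\omega$ therefore gives $\omega t-\frac12\omega(\omega-1)\ge0$, whence $\omega\le m^{1/2-\eta/4}$. It remains to show that almost every graph has a certificate of polynomial length.

Let $K$ be the set of symmetric $M$ with $\lfloor M\rfloor\in\mathcal L$ and $\|M\|\le n^2$. It is a test, because $M\ge\lfloor M\rfloor$ entrywise. Since $\mathrm P(\|Q\|>n^2)\le\exp(-cn^4)$, we have $s(K)\le2n^{2-\eta}$. Take $\Phi$ from Lemma 1 and average over the permutation matrices $P$:
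$$\Delta(Q)=\frac1{n!}\sum_PP^{\mathrm T}\Phi(PQP^{\mathrm T})P-Q .$$
Then $\mathrm E\|\Delta\|^2=O(n^{2-\eta})$, and $\Delta$ commutes with permutations of the indices. Consequently
$$\|\Delta_{ii}\|_2=O(n^{(1-\eta)/2}),\qquad\|\Delta_{ij}\|_2=O(n^{-\eta/2})\quad(i\ne j). \tag{17}$$

Let $\sigma$ be the matrix of off-diagonal signs of $Q$. Let $G$ have as edges the pairs $i<j\le m$ with $\sigma_{ij}=-1$. This graph is uniformly distributed. We claim that, with probability $1-O(1/n)$,
$$|\mathrm E(\Delta_{ij}\mid G)|\le2n^\zeta\|\Delta_{ij}\|_2\quad\text{for all } i,j\le m. \tag{18}$$

Fix $i,j$. Expand $\mathrm E(\Delta_{ij}\mid\sigma)$ in the orthonormal monomials $\prod_{\{k,l\}\in\Gamma}\sigma_{kl}$, where $\Gamma$ runs through the edge sets on $\{1,\dots,n\}$. The coefficients are constant on the orbits of the permutations that fix $i$ and $j$. Conditioning on $G$ retains exactly those $\Gamma$ that lie in $\{1,\dots,m\}$. If $\Gamma$ touches $v$ vertices other than $i,j$, then the retained fraction of its orbit is at most $(m/n)^v\le n^{-\zeta v}$.

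Put $v_0=\lceil3/\zeta\rceil$. The retained part with $v\ge v_0$ has mean square at most $n^{-3}\|\Delta_{ij}\|_2^2$. Its absolute value therefore exceeds $\|\Delta_{ij}\|_2$ with probability at most $n^{-3}$.

The retained part with $v<v_0$ has degree at most $(v_0+2)^2$. By (11) with $q=v_0$, its absolute value exceeds $n^\zeta\|\Delta_{ij}\|_2$ with probability $O(n^{-3})$. A union bound proves (18).

Let $X(G)$ be the leading $m$ by $m$ block of $\mathrm E(Q+\Delta\mid G)$. When (18) holds, (17) shows that its entries on the edges are $-1/\sqrt\pi+o(1)$, and that its diagonal entries are $O(n^{1/2-3\eta/8})=o(t)$. Thus $X(G)$ satisfies (16).

Replacing $\Phi$ by $\lfloor\Phi\rfloor$ only lowers the entries. It turns $X(G)$ into a finite convex combination of principal submatrices of members of $\mathcal L$, each of polynomial length. So (16) is a feasible system of at most $m^2$ rational linear inequalities in the nonnegative coefficients of such a combination. A basic solution has at most $m^2$ nonzero coefficients, each of polynomial length. This is the required certificate, and the theorem is proved. ∎

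We close by stating what the theorem means for a typical local minimum.

**Corollary.** *Fix $\varepsilon>0$, and condition $Q$ on the event that the origin is a local minimum point of $\frac12x^{\mathrm T}Qx$ on $x\ge0$. For all sufficiently large $n$, each of the following tests accepts $Q$ with probability at most $\exp(-n^{3/2})$:*

(i) *Parrilo's test at any level $r\le n^{1/16-\varepsilon}$;*

(ii) *any test with a $(T,D)$-description such that $T\ge2$ and $D\log^3T\le n^{1/2-\varepsilon}$. This includes linear and second order cone systems of total size at most $\exp(n^{1/6-\varepsilon})$, and systems of polynomially many semidefinite blocks of order at most $n^{1/4-\varepsilon}$.*

*On the other hand, the tests of Pólya and Parrilo at level $n^3$ accept $Q$ with probability $1-o(1)$. The level needed by almost every such local minimum is therefore $n^{\Theta(1)}$.*

*Proof.* The conditioning event is $Q\in\mathcal C$. Part (c) with $r+2=\lfloor\sqrt n\rfloor$ gives $s(\mathcal C)\le Cn^{3/2}\log n$. A test $K$ accepts with conditional probability $\exp(s(\mathcal C)-s(K))$. In cases (i) and (ii), parts (a) and (b) give $s(K)\ge cn^{3/2+\varepsilon}$, which proves the first assertion.

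For the second, the events $\langle Q,J\rangle>n^{9/5}$ and $\max_iQ_{ii}>n$ have unconditional probability $O(\exp(-\frac12n^{8/5}))$. Their conditional probability is thus $o(1)$. Formula (15) with $A=\mathcal C$ and $S=J/n^2$ now gives
$$\mathrm P(Q\in\mathcal C+J/n^2)\ge(1-o(1))\,\mathrm P(Q\in\mathcal C).$$
Since $\mathcal C+J/n^2\subset\mathcal C$, with conditional probability $1-o(1)$ the matrix $Q-J/n^2$ is copositive and all $Q_{ii}\le n$. For such a matrix the quantity (14) is at least $R^2/n^2-nR$, which is nonnegative when $R\ge n^3$. ∎

## References

[1] R.J. Adler and J.E. Taylor, *Random fields and geometry* (Springer, New York, 2007).

[2] B. Barak, S.B. Hopkins, J. Kelner, P.K. Kothari, A. Moitra and A. Potechin, "A nearly tight sum-of-squares lower bound for the planted clique problem," *SIAM Journal on Computing* 48 (2019) 687–735.

[3] M. Bodirsky, M. Kummer and A. Thom, "Spectrahedral shadows and completely positive maps on real closed fields," arXiv:2206.06312.

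[4] I.M. Bomze and E. de Klerk, "Solving standard quadratic optimization problems via linear, semidefinite and copositive programming," *Journal of Global Optimization* 24 (2002) 163–185.

[5] L. Contesse, "Une caractérisation complète des minima locaux en programmation quadratique," *Numerische Mathematik* 34 (1980) 315–332.

[6] D.S. Dean and S.N. Majumdar, "Large deviations of extreme eigenvalues of random matrices," *Physical Review Letters* 97 (2006) 160201.

[7] H. Fawzi, "On polyhedral approximations of the positive semidefinite cone," *Mathematics of Operations Research* 46 (2021) 1479–1489.

[8] U. Feige and R. Krauthgamer, "The probable value of the Lovász–Schrijver relaxations for maximum independent set," *SIAM Journal on Computing* 32 (2003) 345–370.

[9] S. Hirahara and N. Shimizu, "Planted clique conjectures are equivalent," *Proceedings of the 56th ACM Symposium on Theory of Computing* (2024).

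[10] I. Klep, T. Štrekelj and A. Zalar, "A random copositive matrix is completely positive with positive probability," arXiv:2305.16224.

[11] J.R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations," *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015).

[12] A. Majthay, "Optimality conditions for quadratic programming," *Mathematical Programming* 1 (1971) 359–365.

[13] G.P. McCormick, "Second order conditions for constrained minima," *SIAM Journal on Applied Mathematics* 15 (1967) 641–652.

[14] K.G. Murty and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming," *Mathematical Programming* 39 (1987) 117–129.

[15] R. O'Donnell, *Analysis of Boolean functions* (Cambridge University Press, 2014).

[16] P.A. Parrilo, *Structured semidefinite programs and semialgebraic geometry methods in robustness and optimization*, Ph.D. thesis (California Institute of Technology, 2000).

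[17] A. Potechin and G. Rajendran, "Machinery for proving sum-of-squares lower bounds on certification problems," arXiv:2011.04253.

[18] R.T. Rockafellar, *Convex analysis* (Princeton University Press, 1970).

[19] D. Song and P.A. Parrilo, "On approximations of the PSD cone by a polynomial number of smaller-sized PSD cones," *Mathematical Programming* 198 (2023) 733–785.

[20] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis* 6 (1996) 587–600.

[21] R. Vershynin, *High-dimensional probability* (Cambridge University Press, 2018).
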